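# Sparse Dependence Graphs for Fully Connected Agents: A Denjoy–Carleman Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

The dependence-graph policy gradient of Le and Ta credits an agent only with the rewards it can reach through a graph of interactions. When every agent affects every other, however weakly, the obvious graph is complete. But a system has many dependence graphs once the edges may be random. We ask how sparse the graph can be if the gradient must remain exactly unbiased.

Suppose that transition probabilities are bounded away from zero, and that the joint effect of any $\ell$ of the $n$ other agents on a transition is at most $M_\ell/n^\ell$, with $M_\ell$ log-convex. No symmetry between agents is assumed. If $\sum_\ell M_{\ell-1}/M_\ell=\infty$, which is the Denjoy–Carleman condition for quasi-analyticity, there is an exact graph whose degree distribution is bounded independently of $n$. If the sum converges, some systems need $\Omega(n)$ parents, even when edges are chosen in hindsight. We also find the exact condition for bounded mean degree at every coupling strength. For example, $M_\ell\approx\ell!(\ln\ell)^\ell$ allows $O(1)$ parents, while $M_\ell\approx\ell!(\ln\ell)^{1.01\ell}$ can force $\Omega(n)$.

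## 1 Introduction

In cooperative multi-agent reinforcement learning, a shared reward mixes the effect of one agent's action with noise from all the others. Le and Ta [1] reduce this noise by dropping the rewards of agent $i$ from the gradient of agent $j$ until a path in a dependence graph joins them. They measure the density of the graph by a quantity $\Gamma$, which is $N$ for $N$ isolated agents and of order $N^2$ for a complete graph.

Many large systems appear to fall in the second case. In congestion, market and opinion models, each agent responds to an aggregate of the whole population. Every edge is present, although each has strength of order $1/N$. Subsampling the population gives approximate methods [2, 3]. Our question concerns exact ones:

> *When does a fully connected, weakly coupled system have a sparse dependence graph that leaves the policy gradient exactly unbiased?*

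We answer it in three steps. First, we identify the rules for drawing edges that are unbiased in every environment. Second, we show that the degree of the sparsest such graph is governed by the Denjoy–Carleman sum of the interaction bounds. The sparse graphs we construct fit the model of [1], and the lower bounds cover all the rules from the first step. Third, we deduce that analytic interactions below a fixed strength give $\Gamma\le2N$ and a per-agent gradient variance independent of $N$. Slightly less regular interactions can force $\Gamma=\Omega(N^2)$ at any positive strength.

Earlier work is discussed in Appendix A, and the proofs are in Appendices B–E.

## 2 Problem Setting and Notation

**Multi-agent MDP.** There are $N$ agents with finite local state and action sets. Write $x^i_t=(s^i_t,a^i_t)$. Each agent draws its action independently from a local policy $\pi_i(\cdot\mid s^i_t)$ with its own parameter $\theta_i$. Its reward $r^i_t\in[0,1]$ is a function of $x^i_t$. Given all current pairs, the next local states are independent, and each may depend on every agent. Kernels and rewards may depend on time.

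The objective is $J=\mathbb E\sum_{i,t}\gamma^tr^i_t$ with $0<\gamma<1$. The scores $\psi^j_t=\nabla_{\theta_j}\log\pi_j(a^j_t\mid s^j_t)$ have norm at most $G$.

**Parent rules.** Fix an agent, a time, and that agent's own state–action pair. Its transition is then a kernel $P(y\mid x)$. Here $y\in Y$ is its next state, and $x\in X=X_1\times\dots\times X_n$ lists the pairs of the other $n=N-1$ agents.

**Definition 2.1.** A *parent rule* for $P$ is a joint law $Q(y,C\mid x)$ of the next state and a set $C\subseteq[n]$, with $\sum_CQ(y,C\mid x)=P(y\mid x)$. It is *ignorable* if, for each $(y,C)$, the value $Q(y,C\mid x)$ depends on $x$ only through $x_C$.

A parent rule does not alter the dynamics. It can be applied after a transition by drawing $C$ from its conditional law given $(x,y)$. All such draws use independent randomness.

**Meeting times.** Let $C^i_t$ be the set drawn for agent $i$ at time $t$. Put an edge $(j,t)\to(i,t+1)$ for each $j\in C^i_t\cup\{i\}$. Let $T_{ji}(u)$ be the least $t\ge0$ for which a path leads from $(j,u)$ to $(i,u+t)$, or $\infty$ if there is none. Following [1], define

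$$
g_j=\sum_{u\ge0}\psi^j_u\sum_i\sum_{t\ge u+T_{ji}(u)}\gamma^tr^i_t,\qquad
\Gamma_j=\sum_i\sup_{u,\pi}\mathbb E\,\gamma^{T_{ji}(u)},\qquad
\Gamma=\sum_j\Gamma_j .
$$

**Weak coupling.** Fix a default input $b\in X$, and let $x^{U\to b}$ be $x$ with the coordinates in $U$ reset to their defaults. The joint effect of a set $S$ of agents on a function $f$ is

$$
D_Sf(x)=\sum_{U\subseteq S}(-1)^{|U|}f(x^{U\to b}).
$$

A *profile* is a nondecreasing sequence $m=(m_\ell)_{\ell\ge1}$ with $m_\ell\ge\ell$. Put $M_0=1$ and $M_\ell=m_1\cdots m_\ell$. *Weights* are positive numbers $w_1,\dots,w_n$ with sum one, and $w^S=\prod_{j\in S}w_j$. Throughout, $0<\delta\le1/4$.

**Definition 2.2.** A kernel $P$ with weights $w$ belongs to $\mathcal W(m,L,\delta)$ if, for all $x$, $y$ and nonempty $S$,

$$
P(y\mid x)\ge\delta,\qquad |D_SP(y\mid x)|\le L^{|S|}M_{|S|}\,w^S .
$$

The number $L>0$ is the coupling strength. The basic case is $w_j=1/n$. The sets $X_j$ may be arbitrarily large, and the agents need not be exchangeable.

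## 3 Motivation: Many weak edges or a few strong ones

Consider the kernel $P(y\mid x)=\frac1n\sum_jP_j(y\mid x_j)$. It depends on every agent, so its usual dependence graph is complete. Yet the same transition results from choosing one agent at random and responding to that agent alone. After observing $y$, we may name a single parent $j$ with probability proportional to $P_j(y\mid x_j)$. This rule is ignorable and has degree one.

It is tempting to expect such a trade whenever the dynamics are smooth. For a function of a single average, the theory of Bernoulli factories supports this expectation [4–6]. With heterogeneous agents, however, a transition can depend on exponentially many different averages, and a bounded sample cannot estimate them all.

A bounded sample can still estimate the low-order Taylor coefficients of the kernel along the segment from $b$ to $x$. The trade therefore depends on whether Taylor coefficients at one end of a segment determine the value at the other. This is the classical question of quasi-analyticity.

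## 4 Method

### 4.1 Unbiased Parent Rules

Le and Ta prove unbiasedness when the parent set is a function of the agent's current local state. The following result describes all the parent rules that can take its place.

**Proposition 4.1.** *If every parent rule is ignorable, then $\mathbb Eg_j=\nabla_{\theta_j}J$ for all $j$. Conversely, if $Q$ is not ignorable, then the estimator is biased in some system where one transition uses $Q$ and all others use fixed, correct parent sets.*

Under an ignorable rule, $Q(j\notin C\mid x)$ cannot depend on $x_j$. In particular, a rule that links agents when they are close is not ignorable if $x_j$ can decide whether they are close.

### 4.2 Degree of the Sparsest Graph

Our upper bounds use a special kind of ignorable rule. Let $q\ge0$ be a finite random variable. Given $q$, include each $j$ in $C$ independently with probability $1-e^{-qw_j}$. We say that $P$ has a *Poisson rule of intensity $q$* if there are kernels $P_C$ with

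$$
P(y\mid x)=\mathbb E\,P_C(y\mid x_C)\qquad\text{for all }x,y.
$$

Then $|C|$ is stochastically dominated by a mixed Poisson variable with parameter $q$, and

$$
\Pr(j\in C)\le w_j\,\mathbb Eq,\qquad \mathbb E|C|\le\mathbb E\min(q,n).\tag{1}
$$

The set $C$ can be drawn in advance and stored in the local state, where policies and rewards ignore it. This turns the system into a Networked Multi-Agent MDP in the sense of [1], with the same law of states and actions.

Fix $m$ and $\delta$. The degree of the sparsest unbiased graph, in the worst case, is

$$
\Delta_n(L)=\sup_P\ \inf_Q\ \max_x\ \mathbb E_Q\big[\,|C|\ \big|\ x\big].
$$

Here $P$ ranges over the kernels in $\mathcal W(m,L,\delta)$ with $n$ inputs, and $Q$ over the ignorable rules for $P$. Write $\Sigma(k,K)=\sum_{k<\ell\le K}1/m_\ell$, and consider two conditions:

$$
\textbf{(DC)}\quad\sum_{\ell\ge1}\frac1{m_\ell}=\infty,\qquad\qquad
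\textbf{(DC+)}\quad\lim_{n\to\infty}\Sigma(\ln n,n)=\infty .
$$

The second implies the first.

**Theorem 4.2.**

1. *If (DC) fails, then $\Delta_n(L)=\Theta(n)$ for every $L>0$.*
2. *If (DC) holds, then $\Delta_n(L)=o(n)$ for every $L>0$. In fact, one intensity $q$, whose law depends only on $(m,L,\delta)$, gives a Poisson rule for every kernel in $\mathcal W(m,L,\delta)$, whatever $n$ and $w$ are.*
3. *We have $\sup_n\Delta_n(L)<\infty$ for every $L$ if and only if (DC+) holds. Under (DC+), $q$ can be chosen with all moments finite and with $\mathbb Eq=O(L)$ as $L\to0$. If (DC+) fails, then for each $\eta>0$ there is an $L$ with $\Delta_n(L)\ge n^{1-\eta}$ for infinitely many $n$.*

The theorem follows from two tail bounds, which involve the same partial sums. For an integer $B$, let $\kappa_\sigma(B)$ be the largest integer $k\ge0$ with $\Sigma(k,B)\ge\sigma$, or $0$ if there is none.

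**Theorem 4.3 (Upper bound).** *Assume (DC) and $L\ge1$, and write $\kappa=\kappa_{11L}$. Let $B_0\ge64/\delta$ be an even integer with $2^{-\kappa(B_0)}\le\delta^2/20$. There is an intensity $q$ that gives a Poisson rule for every kernel in $\mathcal W(m,L,\delta)$ and satisfies*

$$
\Pr(q>B^{30})\le\frac{10}{\delta}\,2^{-\kappa(B)}\qquad\text{for all integers }B\ge B_0 .
$$

**Theorem 4.4 (Lower bound).** *Let $n$ exceed an absolute constant, let $L>0$, and let $k\ge0$ be an integer with $\Sigma(k,n)\le L/200$. There is a kernel in $\mathcal W(m,L,1/4)$, with binary inputs, binary output and uniform weights, for which every ignorable rule satisfies*

$$
\Pr(|C|>n/10)\ge\tfrac18\,e^{-200k/L}
$$

*when $x$ is uniform. For a rule that reproduces the kernel only within an entrywise error $\varepsilon$, the bound decreases by at most $2\varepsilon$.*

The last sentence shows that the obstruction also applies to the uniformly approximate graphs of [1].

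### 4.3 Meeting Times and Gradient Variance

**Corollary 4.5.** *Suppose all kernels of agent $i$ lie in $\mathcal W(m,L,\delta)$ with weights $(w_{ij})_{j\ne i}$, and the matrix $(w_{ij})$ is doubly stochastic.*

*(a) Under (DC+), use the Poisson rules of Theorem 4.2 and put $d=\mathbb Eq$. The estimator $g_j$ is unbiased. For every $\alpha\in(0,1]$ with $\gamma(1+d)^\alpha<1$,*

$$
\Gamma_j\le\frac{(1-\gamma)N^{1-\alpha}}{1-\gamma(1+d)^\alpha},\qquad
\big(\mathbb E\|g_j\|^2\big)^{1/2}\le\frac{\sqrt2\,G\,N^{1-\alpha}}{(1-\gamma)\big(1-\gamma(1+d)^\alpha\big)} .
$$

*In particular, there is $L_0=L_0(m,\delta,\gamma)>0$ such that $L\le L_0$ gives $\Gamma\le2N$ and $\mathbb E\|g_j\|^2\le8G^2/(1-\gamma)^4$ for every $N$.*

*(b) If (DC) fails, then for every $L>0$ there are such systems in which every choice of ignorable rules has $\Gamma=\Omega(N^2)$.*

Thus a fully connected system can have the same $\Gamma$ as isolated agents, up to a factor of two.

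## 5 Examples

**The boundary.** The profiles $m_\ell=\ell$ and $m_\ell=\ell\ln(e\ell)$ satisfy (DC+), so they allow bounded mean degree at every coupling strength. For any $\eta>0$, the profile $m_\ell=\ell\ln^{1+\eta}(e\ell)$ fails (DC), so its worst-case degree is linear.

The intermediate regime also occurs. Put $t_0=0$, $t_{i+1}=\lceil e^{t_i}\rceil$, and $m_\ell=t_{i+1}$ for $t_i<\ell\le t_{i+1}$. Each block contributes between $1/2$ and $1$ to the sum, so (DC) holds and (DC+) fails.

**Analytic pooling.** Let $P(\cdot\mid x)=\Phi\big(\sum_jw_j\phi_j(x_j)\big)\ge\delta$, with arbitrary agent-specific features $\phi_j:X_j\to[-1,1]^D$. Suppose each coordinate of $\Phi$ extends holomorphically, with modulus at most $A\ge1$, to all points of $\mathbb C^D$ within sup-distance $\rho$ of the cube.

For $|S|=\ell$, the difference $D_SP$ is an average of $\ell$-th derivatives of $\Phi$ along directions of norm at most $2w_j$, $j\in S$. Cauchy's estimate bounds it by $A(2\ell/\rho)^\ell w^S$. We may therefore take $m_\ell=\ell$ and $L=2eA/\rho$. The mean degree is bounded independently of both $n$ and the feature dimension $D$. This includes softmax responses at every inverse temperature $\beta$, with $A=2$ and $\rho=1/\beta$.

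**The cost of strong coupling.** For $m_\ell=\ell$ and fixed $\delta$,

$$
\sup_n\Delta_n(L)=e^{\Theta(L)}\qquad(L\to\infty).
$$

For the lower bound, use Theorem 4.4 with $k=0$ and $n=\lfloor e^{L/200-1}\rfloor$. For the upper bound, note that $\kappa_{11L}(B)\ge Be^{-11L}-2\ge\sqrt B-2$ when $B\ge e^{22L}$. Theorem 4.3 then applies with $B_0=O_\delta(e^{22L})$ and gives $\mathbb Eq\le B_0^{30}+O_\delta(1)$.

## 6 Limitations and Conclusions

**Limitations.**

- The sparse rules require knowledge of the transition kernel. Their constants are large, and we make no claim about computation time or empirical performance.
- The lower bounds concern pruning by parent rules. They do not apply to other gradient estimators, or to graphs tuned to a single policy.
- Some positivity assumption is necessary. Take $P(1\mid x)=(\frac1n\sum_jx_j)^2$ on $\{\pm1\}^n$, with $n$ even. An ignorable rule can output $y=1$ only if $x_C$ has no balanced completion, which forces $|C|>n/2$.

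**Conclusion.** A complete interaction graph need not prevent sparse credit assignment. For weakly coupled agents, the Denjoy–Carleman condition separates the classes that admit exact sparse graphs from those that require linear degree. Its strengthening (DC+) decides whether the mean degree stays bounded at every coupling strength.

# Appendix

## A Related Work

**Networked MDPs and credit assignment.** Scalable methods usually start from a given sparse graph, either fixed [7] or random [8]. Chakraborty et al. [9] derive decay of influence from a spectral condition. Mean-field subsampling [2, 3] treats dense populations with approximate guarantees. Here the dynamics are fixed and we optimize over their exact graphs.

The first half of Proposition 4.1 extends the gradient identity of [1]. It shows that the dropped rewards form a hindsight baseline in the sense of [10]. Ignorability is Rubin's missing-at-random condition [11], applied to the non-parents.

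**Exact decompositions.** Mixtures of finite-range kernels go back to Kalikow [12] and are used in perfect simulation [13]. Those constructions use growing neighborhoods and rely on influence decaying with distance. The closest precedent for our upper bound is by Lubetzky and Sly [14], who expand the high-temperature Ising update into rules that read few random neighbors.

For a function of one coin's bias that stays away from $0$ and $1$, continuity suffices for exact simulation [4]. Exponential tails correspond to analyticity [5], and polynomial tails to Hölder smoothness [6]. Our bounds are uniform in the dimension. To our knowledge, the Denjoy–Carleman threshold has not appeared before in this problem.

**Tools.** Lemma C.1 is a form of Carleman's summation of quasi-analytic Taylor series [15], proved by Bang's argument [16]. Extrapolating from low-order coefficients is also the basis of Barvinok's method [18]. Repeatedly correcting a residual follows [4]. The lower bound combines the classical construction of cutoff functions [17] with the use of dual distance to defeat local tests [19].

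## B Proof of Proposition 4.1

**Sufficiency.** Fix $j$ and $u$. For $t\ge u$, let $U_t$ be the set of agents not reached from $(j,u)$ by time $t$. Then

$$
U_u=[N]\setminus\{j\},\qquad U_{t+1}=\{i\in U_t:C^i_t\subseteq U_t\}.
$$

Let $V_t=\big(U_t,(x^i_t)_{i\in U_t}\big)$, and condition on the history through the actions at time $t$. For $i\in U_t$, the probability that $i\in U_{t+1}$ and $s^i_{t+1}=y$ is a sum of terms $Q(y,C\mid x)$ with $C\subseteq U_t$. By ignorability it is a function of $V_t$. Transitions are independent across agents and policies are local, so the conditional law of $V_{t+1}$ depends only on $V_t$.

Hence the dropped sum $\sum_{t\ge u}\sum_{i\in U_t}\gamma^tr^i_t$ has a conditional mean, given the history through time $u$, that depends only on $(x^i_u)_{i\ne j}$. The score $\psi^j_u$ has mean zero given these pairs and $s^j_u$. The dropped terms therefore have mean zero, and $g_j$ has the mean of the usual policy gradient estimator.

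**Necessity.** By Möbius inversion,

$$
Q(y,C\mid x)=\sum_{V\subseteq C}(-1)^{|C\setminus V|}F(y,V\mid x),\qquad F(y,V\mid x):=\sum_{C'\subseteq V}Q(y,C'\mid x).
$$

If $Q$ is not ignorable, there must therefore be $y$, $V$ and inputs $x^0,x^1$ that agree on $V$, with $F(y,V\mid x^0)\ne F(y,V\mid x^1)$.

Build a system with a driver, $n$ senders and a receiver. At time $0$ the driver draws $\beta\sim\mathrm{Bernoulli}(\theta)$, and it makes no later choices. Each sender $j\notin V$ has the driver as a parent and moves to a state storing $x^\beta_j$. Each sender $j\in V$ has no outside parent and stores $x^0_j$. At time $1$ the receiver applies $Q$ to the stored values. The only reward is paid to the receiver at time $2$, and is $1$ if its state is $y$.

This reward is dropped from the driver's gradient exactly when $C\subseteq V$. The dropped term has mean $\gamma^2\big(F(y,V\mid x^1)-F(y,V\mid x^0)\big)\ne0$. ∎

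## C Proof of Theorem 4.3

Replacing $m$ by $Lm$, we may assume $L=1$, so that $\kappa=\kappa_{11}$. We first approximate $P$ by functions of low interaction order, then sample these functions, and finally correct all the errors.

Write $|\cdot|$ for the sup norm on $\mathbb R^Y$. For $f:X\to\mathbb R^Y$ define

$$
\|f\|_B=\max_{x\in X,\ S\subseteq[n]}\frac{|D_Sf(x)|}{B^{|S|}w^S},
$$

where $S=\emptyset$ is included.

For fixed $x$, let $F_x(z)=\sum_Tc_T(x)z^T$ be the multi-affine polynomial whose value at $z\in\{0,1\}^n$ is $f(x^{\{j:z_j=0\}\to b})$. The interpolation formula gives three facts.

- **(F1)** We have $\partial_SF_x(\mathbf 1)=D_Sf(x)$. On $[0,1]^n$, the derivative $\partial_SF_x$ is a convex combination of values of $D_Sf$.
- **(F2)** The coefficient $c_T$ depends only on $x_T$, and vanishes if $x_j=b_j$ for some $j\in T$. Hence $D_Sc_T=c_T$ if $S\subseteq T$, and $D_Sc_T=0$ otherwise.
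- **(F3)** For real $z$, the vector $F_x(z)$ lies in the affine hull of $f(X)$. It depends only on those $x_j$ with $z_j\ne0$.

### C.1 Approximation

**Lemma C.1.** *If $\Sigma(k,K)\ge8$, there are reals $\omega_0,\dots,\omega_{K-1}$ such that every $g\in C^K[0,1]$ satisfies*

$$
\Big|g(1)-\sum_{i<K}\omega_i\frac{g^{(i)}(0)}{i!}\Big|\le2^{-k}\,\mathcal N(g),\qquad
\mathcal N(g):=\max_{0\le i\le K}\frac{\|g^{(i)}\|_\infty}{2^iM_i}.
$$

*Proof.* First suppose $\mathcal N(g)\le1$ and $g^{(i)}(0)=0$ for all $i<K$. Put $\beta(t)=\max_{i\le K}|g^{(i)}(t)|/(4^iM_i)$, so that $\beta(0)\le2^{-K}$.

Suppose $\beta(t)\le2^{-\ell}$, where $1\le\ell\le K$. Let $s_i$ be the supremum of $|g^{(i)}|/(4^iM_i)$ on $[t,t+1/(8m_\ell)]\cap[0,1]$. For $i\ge\ell$ we have $s_i\le2^{-i}$. For $i<\ell$, the mean value theorem gives

$$
s_i\le2^{-\ell}+\frac{4m_{i+1}}{8m_\ell}\,s_{i+1}\le2^{-\ell}+\tfrac12s_{i+1}.
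$$

By downward induction on $i$, we get $\beta\le2^{1-\ell}$ on this interval. Apply this step successively for $\ell=K,\dots,k+1$. The intervals cover $[0,1]$, so $|g(1)|\le2^{-k}$.

Thus $g\mapsto g(1)$ has norm at most $2^{-k}$ on the common kernel of the functionals $g\mapsto g^{(i)}(0)$, $i<K$. Extend it from this kernel to $C^K[0,1]$ with the same norm, by Hahn–Banach. The difference between $g\mapsto g(1)$ and the extension vanishes on the common kernel, so it is a linear combination of those functionals. ∎

**Lemma C.2.** *There are functions $p_1,p_2,\ldots:X\to\mathbb R^Y$, with coordinates summing to one, such that $|p_k-P|\le2^{-k}$. Moreover, whenever $1\le k\le k'\le\kappa(B)$,*

$$
\|p_k\|_B\le2,\qquad\|p_{k'}-p_k\|_B\le3\,(2^{-k}-2^{-k'}).
$$

*Proof.* Let $K_k$ be the least $K$ with $\Sigma(k,K)\ge8$. It exists by (DC) and is nondecreasing in $k$. We claim that

$$
m_{2K_k}\le B\qquad\text{if }1\le k\le\kappa(B).\tag{2}
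$$

Indeed, $m_\ell\ge\ell$ gives $\Sigma(k,K_k)<9$ and $\Sigma(K_k,2K_k)<1$. If $m_{2K_k}>B$, then also $\Sigma(2K_k,B)\le1$. Together these contradict $\Sigma(k,B)\ge11$.

Take $f=P-P(\cdot\mid b)$. Its coordinates sum to zero, and $|D_Sf|\le M_{|S|}w^S$ for all $S$. With the coefficients of Lemma C.1 for $(k,K_k)$, define

$$
p_k(x)=P(\cdot\mid b)+\sum_{|T|<K_k}\omega_{|T|}\,c_T(x).
$$

Fix $x$ and $S$, put $\ell=|S|$, and let

$$
g(t)=\sum_{T\supseteq S}c_T(x)\,t^{|T|}=t^\ell\,(\partial_SF_x)(t\mathbf 1).
$$

By (F2), $D_S(P-p_k)(x)$ is exactly the error in Lemma C.1 for $g$, taken coordinatewise.

By (F1) and $\sum_jw_j=1$, the $a$-th derivative of $t\mapsto(\partial_SF_x)(t\mathbf 1)$ is bounded by $M_{\ell+a}w^S$. For $i\le K_k$, Leibniz's rule gives

$$
|g^{(i)}|\le w^S\sum_{a\le i}\binom ia\ell^{\,i-a}M_{\ell+a}\le2^iM_{\ell+i}\,w^S\le2^iM_i\,(m_{K_k+\ell})^\ell\,w^S .
$$

The middle step uses $m_h\ge\ell$ for $h>\ell$. Therefore

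$$
|D_S(P-p_k)|\le2^{-k}(m_{K_k+\ell})^\ell\,w^S.\tag{3}
$$

The case $S=\emptyset$ gives $|p_k-P|\le2^{-k}$.

Now let $k\le k'\le\kappa(B)$. If $\ell\ge K_{k'}$, then $D_Sp_k=D_Sp_{k'}=0$. If $\ell<K_{k'}$, then (2) gives $m_{K_{k'}+\ell}\le B$ and $M_\ell\le B^\ell$. So (3) yields $\|p_k\|_B\le2$ and $\|p_{k'}-p_k\|_B\le2^{-k}+2^{-k'}$. For $k'>k$ the last quantity is at most $3(2^{-k}-2^{-k'})$, and for $k'=k$ the difference is zero. ∎

### C.2 Sampling

In this subsection $B\ge\max(8,|Y|)$ is an even integer and $q=B^5$. Let $\xi_j\sim\mathrm{Poisson}(qw_j)$ be independent. Put $C=\{j:\xi_j>0\}$ and $z(\xi)_j=\xi_j/(qw_j)$.

**Lemma C.3.** *Let $H$ be a real multi-affine polynomial with $|\partial_TH(\mathbf 1)|\le B^{2|T|}w^T$ for all $T$. Then, for every $S$,*

$$
\mathbb E\,H\big(z(\xi+\mathbf 1_S)\big)^B\le e^{B+|S|/B^2}.
$$

*Proof.* Put $\zeta=z(\xi)-\mathbf 1$, so that $H(z(\xi))=\sum_T\partial_TH(\mathbf 1)\,\zeta^T$. All moments of each $\zeta_j$ are nonnegative, because the generating function $\exp(\mu(e^t-1-t))$ of a centered Poisson variable has nonnegative coefficients. Expanding and comparing term by term,

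$$
\mathbb EH(z(\xi))^B\le\prod_j\mathbb E(1+B^2w_j\zeta_j)^B\le\prod_j\mathbb Ee^{B^3w_j\zeta_j}=\exp\!\big(q(e^{B^{-2}}-1-B^{-2})\big)\le e^B .
$$

For general $S$, multi-affinity gives

$$
H(z(\xi+\mathbf 1_S))=\sum_{U\subseteq S}\frac{\partial_UH(z(\xi))}{q^{|U|}w^U}.
$$

Each polynomial $\partial_UH/(B^{2|U|}w^U)$ satisfies the hypothesis of the lemma. By the first part and Minkowski's inequality, the sum has $L^B$ norm at most $e(1+B^{-3})^{|S|}$. ∎

The estimator $F_x(z(\xi))$ is unbiased but unbounded. The next lemma truncates it. The bias this creates is small in all of its mixed differences, so the bias can be sampled in turn.

**Lemma C.4.** *Let $\|f\|_B\le a$, where $a>0$. Let $\mathcal K$ be the set of points in the affine hull of $f(X)$ that lie within distance $8a/B$ of $f(X)$. There is a $\mathcal K$-valued function $\hat f(\xi,x)$, depending on $x$ only through $x_C$, with*

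$$
\|f-\mathbb E\hat f\|_{B^6}\le2^{-B}a .
$$

*Proof.* Let $Z=F_x(z(\xi))$. Independence gives $\mathbb EZ=f(x)$. Fix a nearest-point map onto the compact set $\mathcal K$, and let $\hat f$ be the image of $Z$ under it. By (F3), both $\hat f$ and $W:=Z-\hat f$ depend on $x$ only through $x_C$. Also $f-\mathbb E\hat f=\mathbb EW$.

Put $H=(B/a)(F_x-f(x))$. By (F1), each coordinate $H_y$ satisfies the hypothesis of Lemma C.3. If $|H(z(\xi))|\le8$, then $Z\in\mathcal K$ and $W=0$. In every case $|W|\le|Z-f(x)|$. Hence

$$
|W|\le\frac aB\,8^{1-B}\sum_yH_y(z(\xi))^B .
$$

Using Lemma C.3, $|Y|\le B$ and $8\le(4/e)^B$, we obtain

$$
\mathbb E|W(\xi+\mathbf 1_S,x)|\le8a\,(e/8)^Be^{|S|/B^2}\le2^{-B}a\,e^{|S|/B^2}.\tag{4}
$$

The difference $D_SW(\xi,\cdot)$ vanishes unless $S\subseteq C$, and $\mathbf 1\{S\subseteq C\}\le\prod_{j\in S}\xi_j$. For nonnegative $\varphi$, Poisson variables satisfy

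$$
\mathbb E\Big[\varphi(\xi)\prod_{j\in S}\xi_j\Big]=q^{|S|}w^S\,\mathbb E\varphi(\xi+\mathbf 1_S).
$$

Apply this identity and (4) to each of the $2^{|S|}$ terms of $D_SW$. The result is

$$
|D_S\mathbb EW|\le2^{-B}a\,\big(2qe^{1/B^2}\big)^{|S|}w^S\le2^{-B}a\,B^{6|S|}w^S.\qquad∎
$$

### C.3 Exact correction

Put $B_i=B_0^{6^i}$ and $k_i=\kappa(B_i)$. The sequence $k_i$ is nondecreasing, tends to infinity, and satisfies $1\le k_i<B_i$. Define

$$
a_0=2,\qquad a_{i+1}=2^{1-B_i}+3\,(2^{-k_i}-2^{-k_{i+1}}).
$$

Then, for every $I\ge0$,

$$
\sum_{i>I}a_i\le2^{2-B_I}+3\cdot2^{-k_I}\le5\cdot2^{-k_I}.\tag{5}
$$

In particular $0<a_i\le2$ for all $i$.

Start with $f_0=p_{k_0}$. Given $f_i$ with $\|f_i\|_{B_i}\le a_i$, obtain $\hat f_i$ from Lemma C.4, which applies because $|Y|\le1/\delta\le B_i$. Set

$$
h_i=f_i-\mathbb E\hat f_i,\qquad f_{i+1}=h_i+p_{k_{i+1}}-p_{k_i}.
$$

Lemmas C.2 and C.4 give $\|f_{i+1}\|_{B_{i+1}}\le a_{i+1}$, so the construction continues. The sum telescopes:

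$$
\sum_{i\le I}\mathbb E\hat f_i=p_{k_I}-h_I\longrightarrow P.\tag{6}
$$

It remains to turn this signed series into a mixture. The coordinates of $\hat f_0$ sum to one, and each is at least $\delta-2^{-k_0}-16/B_0\ge\delta/2$. For $i\ge1$, the coordinates of $\hat f_i$ sum to zero and $|\hat f_i|\le2a_i$.

Let $\mu$ be the uniform distribution on $Y$, whose entries are at least $\delta$. Put $\lambda_i=2a_i/\delta$ for $i\ge1$. By (5), their sum $\Lambda$ is at most $10\cdot2^{-k_0}/\delta\le\delta/2$. Put $\lambda_0=1-\Lambda$. Then

$$
\Pi_0=\frac{\hat f_0-\Lambda\mu}{1-\Lambda},\qquad\Pi_i=\mu+\frac{\hat f_i}{\lambda_i}\quad(i\ge1)
$$

are probability vectors, and (6) says that $\sum_i\lambda_i\,\mathbb E\Pi_i=P$.

Draw level $i$ with probability $\lambda_i$, set $q=B_i^5$, and draw $\xi$. Let $P_C(\cdot\mid x_C)$ be the conditional mean of $\Pi_i(\xi,x)$ given $C$. This is a Poisson rule, and the law of $q$ does not depend on $P$, $n$ or $w$.

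Finally, for $B\ge B_0$, let $I$ be the least index with $B_I\ge B$. Then $B_I\le B^6$, so (5) gives

$$
\Pr(q>B^{30})\le\sum_{i>I}\lambda_i\le\frac{10}\delta\,2^{-\kappa(B)}.\qquad∎
$$

## D Proof of Theorem 4.4

**A code.** At most $2^{0.47n}$ binary vectors have weight at most $n/10$. A fixed nonzero vector lies in a random subspace of dimension $\lfloor n/2\rfloor$ with probability at most $2^{1-n/2}$, and the same holds for the dual subspace. So for large $n$ there is a linear code $\mathcal C$ of this dimension whose distance and dual distance both exceed $n/10$. The uniform distribution $\nu$ on $\mathcal C$ is then uniform on every set of at most $n/10$ coordinates.

**A cutoff function.** For $1\le\ell\le n$, put $v_\ell=1/(100k)$ if $\ell\le k$, and $v_\ell=2/(Lm_\ell)$ otherwise. By hypothesis, $\sum_\ell v_\ell\le1/50$.

Let $\chi$ be the convolution of $\mathbf 1_{[-1/50,1/50]}$ with the uniform densities on the intervals $[-v_\ell,v_\ell]$. Then $0\le\chi\le1$, $\chi(0)=1$, and $\chi$ vanishes outside $[-1/25,1/25]$. The derivative of the $\ell$-th density is a measure of total variation $1/v_\ell$. Hence the weak derivatives satisfy $\|\chi^{(\ell)}\|_\infty\le1/(v_1\cdots v_\ell)$ for $\ell\le n$.

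**The kernel.** With $\operatorname{dist}$ denoting Hamming distance, define

$$
f(x)=\sum_{c\in\mathcal C}\chi\big(\operatorname{dist}(x,c)/n\big),\qquad
P(1\mid x)=\frac12+\frac A4f(x),\qquad A=e^{-200k/L}.
$$

The summands have disjoint supports, so $0\le f\le1$ and both transition probabilities are at least $1/4$.

Let $|S|=\ell$. The difference $D_Sf(x)$ involves at most $2^\ell$ points, so at most $2^\ell$ codewords contribute to it. Each contributes an $\ell$-fold difference of $\chi$ with steps of size at most $1/n$. Thus

$$
n^\ell|D_Sf|\le\prod_{i\le\ell}\frac2{v_i}=L^\ell M_\ell\prod_{i\le\min(\ell,k)}\frac{200k}{Lm_i}\le L^\ell M_\ell\,e^{200k/L}.
$$

The last step uses $m_i\ge i$ and $t^h/h!\le e^t$. Hence $P\in\mathcal W(m,L,1/4)$.

**The bound.** Write $\mathbb E_0$ for the mean over uniform $x$. We have $\mathbb E_\nu f=1$ and $\mathbb E_0f\le2^{-0.03n}\le1/2$.

For an ignorable rule $Q$, put

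$$
\varphi(x)=Q(y=1,\ |C|\le n/10\mid x),\qquad\tau(x)=Q(|C|>n/10\mid x).
$$

Both $\varphi$ and $1-\tau$ are sums of functions of at most $n/10$ coordinates. Each therefore has the same mean under $\nu$ as under the uniform distribution. Since $\varphi\le P(1\mid\cdot)\le\varphi+\tau$,

$$
\frac A8\le\mathbb E_\nu P(1\mid x)-\mathbb E_0P(1\mid x)\le\mathbb E_\nu(\varphi+\tau)-\mathbb E_0\varphi=\mathbb E_0\tau .
$$

Changing the kernel by at most $\varepsilon$ changes the difference of means by at most $2\varepsilon$. ∎

## E Proofs of Theorem 4.2 and Corollary 4.5

**Proof of Theorem 4.2.** For part 1, fix $k$ with $\sum_{\ell>k}1/m_\ell\le L/200$ and apply Theorem 4.4. The matching bound $\Delta_n\le n$ is trivial.

For part 2, (DC) gives $\kappa_\sigma(B)\to\infty$ for every $\sigma$, so Theorem 4.3 applies with strength $\max(L,1)$. By (1) and dominated convergence, $\Delta_n(L)/n\le\mathbb E\min(q/n,1)\to0$.

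For part 3, first assume (DC+). For each fixed $c\ge1$, the sum $\Sigma(\ln B,c\ln B)$ is bounded in $B$, because $m_\ell\ge\ell$. Hence $\Sigma(c\ln B,B)\to\infty$, and so $\kappa_\sigma(B)/\ln B\to\infty$ for every $\sigma$. The tail in Theorem 4.3 then decays faster than every power. All moments of $q$ are finite, and $\Delta_n(L)\le\mathbb Eq$.

For small $L$, put $\vartheta=2Lm_1/\delta\le1$. Resetting coordinates one at a time gives $|P-P(\cdot\mid b)|\le Lm_1$. Therefore

$$
P'=P(\cdot\mid b)+\big(P-P(\cdot\mid b)\big)/\vartheta
$$

belongs to $\mathcal W(m,1,\delta/2)$. Use its Poisson rule with probability $\vartheta$, and otherwise use $P(\cdot\mid b)$ with $q=0$. This reproduces $P$ and has $\mathbb Eq=O(L)$.

If (DC+) fails, there is $\sigma$ such that $\Sigma(\ln n,n)\le\sigma$ for infinitely many $n$. Take $L\ge\max(200\sigma,400/\eta)$ and $k=\lfloor\ln n\rfloor$. For these $n$, Theorem 4.4 gives $\Delta_n(L)\ge n^{1-\eta/2}/80$, which eventually exceeds $n^{1-\eta}$. ∎

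**Proof of Corollary 4.5.** (a) Unbiasedness follows from Proposition 4.1. The parent sets are independent across agents and times, and their laws depend on neither the time nor the policy.

Fix $j$ and $u$, and let $R_t$ count the agents $i$ with $T_{ji}(u)\le t$. Given the set of these agents, $R_{t+1}-R_t$ is a sum of independent Bernoulli variables. By (1) and the column sums of $(w_{ij})$, its mean is at most $dR_t$. Hence

$$
\mathbb ER_{t+1}\le(1+d)\,\mathbb ER_t,\qquad\mathbb ER_{t+1}^2\le(1+d)^2\,\mathbb ER_t^2+d\,\mathbb ER_t .
$$

Since $R_0=1$, this gives $\mathbb ER_t\le(1+d)^t$ and $\mathbb ER_t^2\le2(1+d)^{2t}$. Combining these with $R_t\le N$,

$$
\mathbb ER_t\le N^{1-\alpha}(1+d)^{\alpha t},\qquad(\mathbb ER_t^2)^{1/2}\le\sqrt2\,N^{1-\alpha}(1+d)^{\alpha t}.
$$

Now $\Gamma_j=(1-\gamma)\sum_t\gamma^t\,\mathbb ER_t$, and Minkowski's inequality gives

$$
(\mathbb E\|g_j\|^2)^{1/2}\le\frac G{1-\gamma}\sum_t\gamma^t(\mathbb ER_t^2)^{1/2}.
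$$

Summing the geometric series proves both bounds. For the last claim, choose $L_0$ so that $d\le(1-\gamma)/2$, and take $\alpha=1$.

(b) Give every agent binary states and actions and a fixed initial state. Fix $k$ with $\sum_{\ell>k}1/m_\ell\le L/200$. Let each next state be drawn from the kernel of Theorem 4.4, applied to the other agents' actions. Under the uniform policy, every choice of ignorable rules satisfies

$$
\Gamma\ge\gamma\sum_i\mathbb E|C^i_0|\ge\frac{\gamma\,e^{-200k/L}}{80}\,N(N-1).\qquad∎
$$
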